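# The Square-Root Rule for Mispromotions Fails for ASHA and Holds for Incremental Successive Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity hyperparameter optimization saves resources by promoting only the most promising configurations to larger budgets. Asynchronous successive halving (ASHA) and incremental successive halving (iSHA) both promote before all configurations are known, so some promotions are wrong in hindsight. The usual justification is that $n$ random configurations should cause only about $\sqrt n$ such mispromotions per rung. We show that this rule fails for ASHA, even with one worker, i.i.d. configurations and monotone learning curves. For every integer reduction factor $\eta\ge2$, the worst case over distributions is $n^{1/2+\Theta(1/\log\eta)}$. For $\eta=2$, the exponent lies between $0.639$ and $0.772$. With a maximum budget of order $n$ per configuration, the worst-case total budget is $n^{3/2+\Theta(1/\log\eta)}$, against $O(n\log n)$ for successive halving. For iSHA, in contrast, we prove an expected $O(\sqrt n)$ bound for every distribution and every batch schedule, including batches of size one.

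## 1 Introduction

In hyperparameter optimization (HPO), fully evaluating every candidate configuration is usually too expensive. The successive halving algorithm (SHA) therefore evaluates $n$ configurations on a small budget, keeps the best $1/\eta$ of them, multiplies the budget by $\eta$, and repeats (Karnin et al., 2013; Jamieson & Talwalkar, 2016). Its budget levels are called *rungs*.

SHA needs all its configurations at the start. Two extensions lift this requirement. ASHA (Li et al., 2020) promotes a configuration as soon as it belongs to the best $1/\eta$ of its rung. The paper *iSHA: Incremental Successive Halving for Hyperparameter Optimization with Budget Constraints*, cited below as [iSHA], adds configurations in batches and fills each rung to the size it would have in SHA. Neither method can revoke a promotion.

Li et al. argue that the first rung makes about $\sqrt n$ mispromotions. They expect the same of higher rungs, on the grounds that the dependence created by earlier promotions should be weak. The analysis of ASHA in [iSHA, Theorem 6.2] bounds the size of rung $k$ by $\lfloor n/\eta^k\rfloor$, and that paper regards ASHA as iSHA with batches of size one. It is natural to ask whether this bound holds for ASHA at least approximately under random sampling, and whether iSHA needs its large batches to keep mispromotions rare.

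**Contributions.** The answer to both questions is no. All our results assume i.i.d. configurations, and those on ASHA assume one worker.

- We construct a distribution, depending on $n$, on which ASHA makes $n^{\alpha}/\operatorname{polylog} n$ mispromotions in some rung with high probability. The exponent $\alpha$ is explicit and exceeds $1/2$ for every $\eta$. As many configurations reach rung $\lfloor\log_\eta n\rfloor$, where SHA has fewer than $\eta$.
- We prove an upper bound $O(n^\beta\log^2 n)$ with $\beta<1$ for all distributions. The excess exponents $\alpha-1/2$ and $\beta-1/2$ are both of order $1/\log\eta$, and their ratio tends to $1/2$ as $\eta\to\infty$.
- We prove that iSHA makes $O(\sqrt n)$ mispromotions per rung in expectation, whatever the batch sizes. This order is optimal.

## 2 Hyperparameter Optimization

We use the language of non-stochastic bandits. A configuration is an *arm* $i$, and $\ell_{i,r}\in[0,1]$ is its loss at budget $r$. The learning curves of arms $1,2,\dots$ are drawn independently from a distribution $Q$.

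Fix an integer $\eta\ge2$ and write $p=1/\eta$. Rung $k$ evaluates arms at budget $\eta^k$. We write $i\prec_k j$ if $i$ has the smaller loss there. Ties are broken by independent uniform labels, which we regard as part of the arms. Unless stated otherwise, the top rung is $K=\lfloor\log_\eta n\rfloor$, so the maximum budget is $R=\eta^K$.

Implicit constants may depend on $\eta$ but on nothing else. In the expression $\Theta(1/\log\eta)$ they are absolute.

## 3 Successive Halving and Its Extensions

*Time $t$* is the moment at which $t$ arms have been sampled and no promotion is pending. Let $C_k(t)$ be the set of arms evaluated in rung $k$ by then, and let $N_k(t)=|C_k(t)|$. Let $\mathrm{Top}_k(t)$ consist of the best $\lfloor pN_k(t)\rfloor$ arms of $C_k(t)$ under $\prec_k$. The number of *mispromotions* from rung $k<K$ and the total budget are

$$W_k(n)=|C_{k+1}(n)\setminus \mathrm{Top}_k(n)|,\qquad B(n)=\sum_{k=0}^K\eta^kN_k(n).$$

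**ASHA** promotes any unpromoted arm of any set $\mathrm{Top}_k$, and samples a new arm if there is none. Adding one arm to a rung brings at most one new arm into its top set. With one worker, each time step therefore adds at most one arm to each rung, and

$$C_{k+1}(t)=\bigcup_{s\le t}\mathrm{Top}_k(s),\qquad N_k(t)\ge\lfloor tp^k\rfloor,\qquad W_k=N_{k+1}-\lfloor pN_k\rfloor. \tag{1}$$

**iSHA** follows a *schedule* $t_1<\dots<t_m=n$ of pool sizes. At the stage with pool size $t$, it goes through $k=0,\dots,K-1$ and promotes the best unpromoted arms of rung $k$ until $N_{k+1}(t)=\lfloor tp^{k+1}\rfloor$. This is the promotion rule of [iSHA, Algorithm 1], applied repeatedly. Its budget is at most $(K+1)n$.

**SHA** is iSHA with a single stage.

## 4 Related Work

SHA is the subroutine of Hyperband (Li et al., 2018). Its incremental versions were developed by Brandt et al. (2023; 2024) and in [iSHA], whose numbering we follow. These works give sufficient budgets for finding a nearly optimal arm in terms of the convergence speed of the losses.

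The square-root rule appears in Li et al. (2020, Sections 3.3 and 4.1) as an intuition based on the Dvoretzky–Kiefer–Wolfowitz inequality. Y. Li et al. (2022) observe that mispromotions hurt ASHA in practice. They propose a delayed variant that, like iSHA, restricts the sizes of the rungs. We know of no published proof or refutation of the rule for the higher rungs.

Single selection stages with rank-based thresholds are studied as hiring problems (Krieger et al., 2007; Janson, 2019). There the threshold is computed from the accepted candidates. Our effect comes from composing many stages.

Two of our proof devices are standard elsewhere. The last-time argument in Appendix B comes from queueing theory. The comparison functions with two powers of $t$ in Appendix C.3 follow the sub- and supersolutions used for Fisher–KPP fronts.

## 5 An Instance That Amplifies Mispromotions

Each arm is described by one uniform number $x\in[0,1]$. We define nested intervals $G_k$ of length $p^k$, starting from $G_0=[0,1]$. The interval $G_k$ is what would survive to rung $k$ in an infinite sample. There are two kinds of rung.

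- A **left rung** ranks the arms outside $G_k$ first, and then the arms inside by increasing $x$. Then $G_{k+1}$ is the leftmost $p$-fraction of $G_k$.
- A **right rung** ranks the arms inside $G_k$ by decreasing $x$, and the arms outside last. Then $G_{k+1}$ is the rightmost $p$-fraction of $G_k$.

Outside arms are ordered among themselves by $x$.

The distribution $Q_n$ has three parameters $k_0,J,w$, which are chosen in Appendix C.3. Put $k_j=k_0+2j$.

1. Rungs $0,\dots,k_0-1$ are left rungs.
2. Rungs $k_0,\dots,k_J$ alternate: each $k_j$ is a left rung, and each $k_j+1$ with $j<J$ is a right rung.
3. All rungs above $k_J$ use one common ranking. Let $V$ be the rightmost subinterval of $G_{k_J+1}$ of length $w$. The arms in $V$ come first, by decreasing $x$, followed by the others in order of $x$.

Encode the ranking of rung $k$ by a score $s_k(x)\in[0,1]$, and let the loss be $2^{-k-1}(1+s_k(x))$ for budgets in $[\eta^k,\eta^{k+1})$. These learning curves are nonincreasing and converge uniformly.

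Intuitively, sampling noise lets about $c\sqrt t$ outside arms through the first rung. At a left rung they displace a similar number of arms near the right end of the next interval. The following right rung would have ranked those displaced arms first. Their absence loosens its threshold by about $c/\sqrt s$ at time $s$. Since ASHA revokes nothing, it admits about $\sum_{s\le t}c/\sqrt s\approx2c\sqrt t$ new outside arms. For large $\eta$, the error thus doubles every two rungs, although the rungs shrink. Finally, the arms held back in $V$ are released from worst to best in the final ranking, so that almost all of them climb to the top.

## 6 Theoretical Results

We treat ASHA first and iSHA second. Let $\mu$ and $\Lambda$ be the larger roots of

$$\mu^2-(2-p+2p^2)\mu+2p^2=0,\qquad (\Lambda-1-2p)(\Lambda-p)=2(1-p)^2,$$

and put

$$\alpha=\frac12+\frac{\ln\mu}{2\ln(\eta^2\mu)},\qquad \beta=\frac12+\frac{\ln\Lambda}{2\ln(\eta\Lambda)}.$$

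Evaluating the quadratics shows that $1.7<\mu<2<\Lambda<3$. Both roots tend to $2$ as $\eta\to\infty$.

| | $\eta=2$ | $\eta=3$ | $\eta=4$ | $\eta\to\infty$ |
|---|---|---|---|---|
| $\alpha$ (rounded down) | 0.639 | 0.602 | 0.587 | $\frac12+(1+o(1))\frac{\ln2}{4\ln\eta}$ |
| $\beta$ (rounded up) | 0.772 | 0.706 | 0.675 | $\frac12+(1+o(1))\frac{\ln2}{2\ln\eta}$ |

### 6.1 Theoretical Analysis of ASHA

Throughout this subsection, ASHA has one worker. The proofs are in Appendix C.

**Theorem 6.1** (Lower Bound for ASHA). *For each $\eta$ there is a constant $c$ such that the following holds for all large $n$. On $n$ arms drawn from $Q_n$, with probability $1-O(1/\log n)$,*

$$N_K(n)\ge \frac{n^\alpha}{(\ln n)^c}\qquad\text{and}\qquad \max_{k<K}W_k(n)\ge\frac{n^\alpha}{(\ln n)^c}.$$

**Theorem 6.2** (Upper Bound for ASHA). *For every $Q$, with probability $1-O(n^{-2})$, all $k<K$ satisfy*

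$$W_k(n)\le N_{k+1}(n)-\lfloor np^{k+1}\rfloor=O\big(\min\{\Lambda^k\sqrt n,\;n^\beta\}\log^2n\big).$$

So the square-root rule is correct, up to logarithms, for each fixed rung. It fails because its constant can grow exponentially with the rung.

**Corollary 6.3** (Budget of ASHA). *For $R=\eta^{\lfloor\log_\eta n\rfloor}$,*

$$n^{1+\alpha-o(1)}\le\sup_Q\mathbb E\,B(n)\le n^{1+\beta+o(1)}.$$

*Moreover, let both methods keep this $R$ and sample beyond $n$ arms. There is a distribution, depending on $n$, on which the following holds with probability $1-o(1)$. ASHA spends at least $n^{1+\alpha-o(1)}$ before it samples an optimal arm, while iSHA with pool sizes $1,\eta,\eta^2,\dots$ brings one to the top rung within budget $O(n\log^3n)$.*

The proof of [iSHA, Theorem 6.2] starts from $B(n)\le(\lfloor\log_\eta n\rfloor+1)n$. That estimate is true for iSHA with batches of size one. For ASHA as defined by Li et al., Corollary 6.3 shows that random sampling does not recover it, even up to a factor $\sqrt n$.

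The dependence of $Q_n$ on $n$ can be removed along a subsequence.

**Corollary 6.4** (A Single Distribution). *There is one distribution on which ASHA without a maximum budget almost surely satisfies $\limsup_{n\to\infty} \ln(\max_kW_k(n))/\ln n\ge\alpha$.*

### 6.2 Theoretical Analysis of Incremental Successive Halving

Let $C_k^{\mathrm{SHA}}$ be rung $k$ of SHA run from scratch on the same $n$ arms. The next result is proved in Appendix B.

**Theorem 6.5** (Square-Root Rule for iSHA). *For every $Q$ and every schedule ending at $n$, even one chosen adaptively, iSHA satisfies*

$$\mathbb E\max_{k<K}W_k(n)\le\frac{15\sqrt n}{\sqrt\eta-1},\qquad \mathbb E\max_{k\le K}\big|C_k(n)\setminus C_k^{\mathrm{SHA}}\big|\le\frac{15\sqrt n}{\sqrt\eta-1}.$$

*For the schedule $(\lfloor n/\eta\rfloor,n)$ and every $Q$, we have $\mathbb E\,W_0(n)=\Omega(\sqrt n)$.*

In particular, in every rung with many more than $\sqrt n$ arms, iSHA agrees with SHA on all but a vanishing expected fraction of them.

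## 7 Conclusion and Future Work

We have shown that ASHA can amplify its sampling errors from rung to rung, whereas iSHA only adds them up. Since Theorem 6.5 covers batches of size one, this difference comes from the fixed rung sizes of iSHA and does not require large batches.

Our lower bound is asymptotic and uses learning curves that cross repeatedly. It makes no claim about typical benchmarks. The exact worst-case exponent in $[\alpha,\beta]$ remains open, as does the upper bound for many workers.

## A Ideal Rungs

For a general $Q$, let $G_0$ be the whole space of arms. Define recursively

$$y_k(a)=Q\{a'\in G_k:a'\prec_k a\}-p^{k+1},\qquad S_k(y)=\{a:y_k(a)\le y\},\qquad G_{k+1}=G_k\cap S_k(0).$$

We call $y_k(a)$ the *offset* of $a$. An arm is *good* in rung $k$ if it lies in $S_k(0)$, and *bad* otherwise. Each $S_k(y)$ is an initial segment of $\prec_k$. Since ties have probability zero, the probability integral transform gives $Q(G_k)=p^k$ and

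$$Q(G_k\cap S_k(y))=p^{k+1}+y\qquad\text{for }-p^{k+1}\le y\le(1-p)p^k. \tag{2}$$

For $Q_n$ and $k\le k_J+1$, these sets $G_k$ are the intervals of Section 5.

Let $I_k(t)$ be the set of arms among the first $t$ that lie in $G_k$. The arms of $C_k(t)\setminus I_k(t)$ are the *intruders* of rung $k$, and $P_k(t)$ is their number. The arms of $I_k(t)\setminus C_k(t)$ are *missing* from rung $k$, and $M_k(t)$ is their number. Then $P_0=M_0=0$, the set of intruders only grows with $t$, and

$$P_k(t)-M_k(t)=N_k(t)-|I_k(t)|. \tag{3}$$

We will also use the random walk $X_t=pt-|I_1(t)|$. Its increments lie in $[-1,1]$ and have mean $0$ and variance $p(1-p)$.

## B Proof of Theorem 6.5

Put $e_k(t)=\lfloor tp^k\rfloor-|I_k(t)|$, $Z_k=\max_{t\le n}|e_k(t)|$ and $Z=\sum_{k=1}^KZ_k$. These quantities do not depend on the schedule. At the end of each stage, (3) reads $P_k-M_k=e_k$.

**Step 1: Errors add up.** We claim that $P_{k+1}(n)\le P_k(n)+Z_k+Z_{k+1}$.

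An intruder of rung $k+1$ that is good in rung $k$ is also an intruder of rung $k$. This proves the claim if rung $k$ never promotes a bad arm.

Otherwise, let $s$ be the last stage at which it does. At the end of that stage, every good arm of $C_k(s)$ has been promoted. Hence $M_{k+1}(s)\le M_k(s)$, and so

$$P_{k+1}(s)\le P_k(s)+e_{k+1}(s)-e_k(s).$$

Every arm promoted later is good, and therefore entered rung $k$ after stage $s$. Thus

$$P_{k+1}(n)-P_{k+1}(s)\le P_k(n)-P_k(s).$$

Adding the two inequalities proves the claim. It follows that $P_k(n)\le2Z$ and $M_k(n)\le3Z$ for all $k$.

**Step 2: The two quantities in the theorem.** The sets $C_{k+1}(n)$ and $\mathrm{Top}_k(n)$ have equal size.

- **Case 1:** $\mathrm{Top}_k(n)$ contains all good arms of $C_k(n)$. Then every mispromoted arm is bad, so $W_k(n)\le P_{k+1}(n)$.
- **Case 2:** $\mathrm{Top}_k(n)$ contains only good arms. Then each of its unpromoted arms is an intruder of rung $k$ or is missing from rung $k+1$. So $W_k(n)\le P_k(n)+M_{k+1}(n)$.

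In both cases $W_k(n)\le5Z$. An arm of $C_k(n)\setminus C_k^{\mathrm{SHA}}$ is an intruder for iSHA or is missing for SHA. Step 1 applies to both algorithms, so there are at most $5Z$ such arms.

By Doob's $L^2$ inequality, $\mathbb EZ_k\le1+2\sqrt{np^k}\le3\sqrt{np^k}$ for $k\le K$. Summing gives $\mathbb EZ\le3\sqrt n/(\sqrt\eta-1)$.

**Step 3: Tightness.** By the central limit theorem, the event $\{X_{\lfloor n/\eta\rfloor}\ge\sqrt n,\ X_n\le0\}$ has probability bounded away from zero for large $n$. On this event, the first stage promotes at least $\sqrt n-1$ bad arms from rung $0$, while $\mathrm{Top}_0(n)$ contains only good arms. ∎

## C Proofs for ASHA

Let $n$ be large, and put

$$\omega=(\ln n)^2,\qquad \xi_k(t)=\omega\big(1+\sqrt{tp^k}\big)\le2\omega\sqrt t.$$

All times are at most $n$, and counts at a real time are read at its integer part.

**Sampling event.** Given deterministic sets $E_1,\dots,E_t$ of arms, consider the number of indices $s\le t$ for which arm $s$ lies in $E_s$. Let $m$ be its mean. By Bernstein's inequality, it is within $\omega(1+\sqrt m)$ of $m$, except with probability $2e^{-\omega/2}$. If all $E_s\subseteq G_k$, this error is at most $\xi_k(t)$.

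We use polynomially many such counts, and their sets depend only on $n$, $\eta$ and $Q$. We work on the event that all of them obey the bound, which has probability $1-O(n^{-2})$. By (2), a grid of mesh $1/n$ and monotonicity in $y$, we may in particular assume

$$|I_k(t)\cap S_k(y)|=t(p^{k+1}+y)+O(\xi_k(t)) \tag{4}$$

for all $k$, all $t$, and all $y$ in the range of (2). By (1), (3) and (4),

$$M_k(t)\le P_k(t)+O(\xi_k(t)). \tag{5}$$

### C.1 A Single Rung

Define

$$\Delta_k(t,y)=\lfloor pN_k(t)\rfloor-|C_k(t)\cap S_k(y)|.$$

If $\Delta_k(t,y)\ge0$, all arms of $C_k(t)\cap S_k(y)$ have been promoted by time $t$. If $\Delta_k(t,y)\le0$, then $\mathrm{Top}_k(t)\subseteq S_k(y)$.

Let $P_k^y$ and $M_k^y$ count the intruders and the missing arms that lie in $S_k(y)$. For $y$ in the range of (2), equations (3) and (4) give

$$\Delta_k(t,y)=p(P_k-M_k)-P_k^y+M_k^y-ty+O(\xi_k), \tag{6}$$

where all terms are taken at time $t$.

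**Lemma C.1.** *Let $D_k(t)$ be the number of arms of $G_k\setminus G_{k+1}$ promoted from rung $k$ by time $t$, so that $P_{k+1}\le P_k+D_k$.*

*(a) $M_{k+1}\le(1-p)P_k+pM_k+O(\xi_k)$.*

*(b) Suppose $pP_k+(1-p)M_k\le h$ at all times, where $h$ is deterministic and $h(t)/t$ is nonincreasing. Then $D_k(t)\le\sum_{s\le t}h(s)/s+O(\omega\sqrt t)$.*

*(c) At a left rung of $Q_n$, we have $D_k(t)=O(\omega\sqrt t)$.*

*(d) At a right rung of $Q_n$, an arm that is missing from rung $k+1$ but not from rung $k$ at time $t$ lies within $O(\xi_k(t)/t)$ of the left end of $G_{k+1}$. In particular, $M_{k+1}\le M_k+O(\xi_k)$.*

*Proof.* (a) At most $\max\{0,-\Delta_k(t,0)\}$ good arms of $C_k(t)$ are unpromoted. By (6),

$$M_{k+1}\le\max\{M_k^0,\ P_k^0-p(P_k-M_k)\}+O(\xi_k)\le\max\{M_k,\ (1-p)P_k+pM_k\}+O(\xi_k).$$

Now apply (5).

(b) Put $y(t)=h(t)/t+C\omega/\sqrt t$ for a large constant $C$. By (6), $\Delta_k(t,y)\le h(t)-ty+O(\xi_k)$, so $\mathrm{Top}_k(t)\subseteq S_k(y(t))$. This inclusion is trivial if $y(t)\ge(1-p)p^k$. Since $y(t)$ is nonincreasing, arm $s$ can count towards $D_k$ only if it lies in $G_k$ with offset in $(0,y(s)]$. This has probability at most $y(s)$, and the sampling event gives the bound.

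(c) Here $P_k^y=P_k$. By (5) and (6),

$$\Delta_k(t,y)\le-(1-p)(P_k-M_k)-ty+O(\xi_k)\le-ty+O(\xi_k).$$

Repeat the argument of (b) with $h=0$.

(d) Here $P_k^y=0$ for $y<(1-p)p^k$. By (5) and (6), $\Delta_k(t,y)\ge-ty-O(\xi_k)$ for $-p^{k+1}\le y\le0$. So an unpromoted good arm of $C_k(t)$ has offset at least $-O(\xi_k/t)$. By (4), there are $O(\xi_k)$ such arms. ∎

### C.2 Proof of Theorem 6.2

Suppose $P_k(t)\le a\sqrt t$ and $M_k(t)\le b\sqrt t$ for all $t$. By Lemma C.1(a,b) and $\sum_{s\le t}s^{-1/2}\le2\sqrt t$, the same holds for rung $k+1$ with

$$\begin{pmatrix}a'\\b'\end{pmatrix}=\begin{pmatrix}1+2p&2(1-p)\\1-p&p\end{pmatrix}\begin{pmatrix}a\\b\end{pmatrix}+O(\omega).$$

This positive matrix has Perron root $\Lambda>1$. Hence

$$P_k(t),\,M_k(t)=O(\omega\Lambda^k\sqrt t). \tag{7}$$

By (3) and (4), $N_k(n)\le np^k+O(\omega\Lambda^k\sqrt n)$. Put $k^*=\lfloor\ln n/(2\ln(\eta\Lambda))\rfloor$, so that $\Lambda^{k^*}\sqrt n\le n^\beta$ and $np^{k^*}\le\eta n^\beta$. For $k\le k^*$, the error term is $O(\omega n^\beta)$. For $k>k^*$, we have $N_k(n)\le N_{k^*}(n)=O(\omega n^\beta)$. Finally, (1) gives $W_k(n)\le N_{k+1}(n)-\lfloor np^{k+1}\rfloor$. ∎

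### C.3 Proof of Theorem 6.1

We first bound the errors from above, which keeps the missing arms near the ends of the intervals. We then bound the errors from below, and finally carry them to the top rung.

**Step 0: Parameters.** Put $\theta=(1-p)/(\mu-p)\in(0,1)$. The definition of $\theta$ and the equation for $\mu$ give

$$1-p+p\theta=\mu\theta,\qquad p+(1-p)\mu\theta=\mu/2. \tag{8}$$

In particular, $1/2\le\mu\theta\le1$. Put $L=(\eta^2\mu)^2$. Since $\mu>1.7$ and $\eta\ge2$,

$$\mu L^{1/4}=\eta\mu^{3/2}>1+2\mu+\tfrac1{40},\qquad L^{1/10}>1.46. \tag{9}$$

Let $k_0=\lceil6\log_\eta\omega\rceil$. By (7), there is a number $a_0$, depending only on $n$ and $\eta$, such that $\omega\le a_0\le\omega^{O(1)}$ and $P_k(t),M_k(t)\le\theta a_0\sqrt t$ for all $k\le k_0$. With constants $C_1,C_2$ to be fixed in Steps 1 and 4, define

$$a_{j+1}=\mu a_j+C_1\omega,\qquad A=a_0+2C_1\omega,\qquad \tau_j=(\omega A\eta^{k_0})^2L^j,$$

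$$\varepsilon_j=2^{-j}/\omega,\qquad \sigma_0=1/\omega,\qquad \sigma_{j+1}=\mu(1-C_2\varepsilon_j)\sigma_j.$$

For large $n$, we have $a_j\le A\mu^j$ and $\mu^j/(2\omega)\le\sigma_j\le\mu^j$. For $t\ge\tau_j$, these definitions give

$$A\mu^j\sqrt t\le tp^{k_j}/\omega,\qquad \xi_{k_j}(t)\le4\varepsilon_j\sigma_j\sqrt t,\qquad t^{-1/2}\le\varepsilon_j. \tag{10}$$

Let $J$ be the largest integer with $A^2\omega^4\tau_J\le n$. Then $L^J\ge n/\omega^{O(1)}$, and (10) implies $k_J<K$. Finally, put

$$T=\omega\tau_J,\qquad w=\frac{\sigma_J}{60\sqrt T}.$$

By (10), $w=o(p^{k_J})$. This completes the definition of $Q_n$.

**Step 1: An upper bound on the errors.** Put $b_j=40A\mu^j\tau_j^{1/4}$ and $f_j(t)=a_j\sqrt t+b_jt^{1/4}$. We claim that

$$P_{k_j}\le f_j,\qquad M_{k_j}\le\theta f_j\qquad\text{at all times, for }0\le j\le J. \tag{11}$$

This holds for $j=0$. Assume it for some $j<J$, and write $k=k_j$. Lemma C.1(a,c,d) and (8) give

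$$P_{k+1}\le f_j+O(\omega\sqrt t),\qquad M_{k+1},\,M_{k+2}\le\mu\theta f_j+O(\omega\sqrt t).$$

For $t\ge\tau_j$, we have $f_j(t)\le41A\mu^j\sqrt t\le41tp^k/\omega$. So (6) gives $\Delta_{k+1}(t,p^{k+1}/4)\le0$. Rung $k+1$ ranks its intruders last, and therefore promotes none of them at such times.

By (8), Lemma C.1(b) applies to rung $k+1$ with $h=\frac\mu2f_j+C\omega\sqrt t$. Hence

$$\begin{aligned}P_{k+2}(t)&\le f_j(\min\{t,\tau_j\})+\frac\mu2\sum_{s\le t}\frac{f_j(s)}s+O(\omega\sqrt t)\\&\le(\mu a_j+O(\omega))\sqrt t+\big(a_j\tau_j^{1/4}+(1+2\mu)b_j\big)t^{1/4}.\end{aligned}$$

Since $a_j\tau_j^{1/4}\le b_j/40$, the last coefficient is at most $b_{j+1}$ by (9). The implicit constants come from Lemma C.1 and do not depend on $j$ or $C_1$. A large enough $C_1$ therefore proves (11) for $j+1$.

Call a pair $(k,t)$ *regular* if $k<k_0$ and $t\ge\tau_0$, or if $k\in\{k_j,k_j+1\}$, $k\le k_J$ and $t\ge\tau_j$. We have shown that

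$$P_k(t)+M_k(t)+\xi_k(t)=O(tp^k/\omega)\qquad\text{for regular }(k,t). \tag{12}$$

**Step 2: The location of the missing arms.** Let $(k,t)$ be regular, where $k$ is a left rung. By (1) and (12), all intruders fit into $\mathrm{Top}_k(t)$, so

$$P_{k+1}(t)\ge P_k(t). \tag{13}$$

Also, $\Delta_k(t,-p^{k+5})\ge0$ by (6) and (12). Thus an arm that is missing from rung $k+1$ but not from rung $k$ lies within $p^{k+5}$ of the right end of $G_{k+1}$.

We claim that for $t\ge\tau_j$, each arm missing from rung $k_j$ lies

- within $C_0\xi_{k_j}(t)/t$ of the left end of $G_{k_j}$, or
- within $p^{k_j+3}$ of its right end.

Here $C_0$ is $\sqrt\eta$ times the constant in Lemma C.1(d). By (12), the first distance is $o(p^{k_j})$.

For $j=0$, apply the preceding observation to rungs $0,\dots,k_0-1$ in turn. At each of them, the arms that were missing near the right end fall outside the next interval.

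Now assume the claim for $k=k_j$ with $j<J$. The right-end group lies outside $G_{k+1}$. So the arms missing from rung $k+1$ are the left-end group and a new group within $p^{k+5}$ of the right end of $G_{k+1}$. In the passage to $G_{k+2}$, the left-end group drops out and the new group stays missing. Lemma C.1(d) locates all further missing arms. This proves the claim for $j+1$.

By (4), the left-end group has $O(\xi_k)$ members. For $k=k_j$, write $H_j=(1-p)P_k+pM_k$. For $t\ge\tau_j$, identity (6) now becomes

$$\Delta_k(t,-y)=ty-H_j(t)+O(\xi_k)\qquad(0\le y\le p^{k+1}). \tag{14}$$

If $j<J$, we also obtain

$$\Delta_{k+1}(t,y)=pP_{k+1}+(1-p)M_{k+1}-ty+O(\xi_k)\qquad(0\le y\le p^{k+1}/4), \tag{15}$$

$$M_{k+2}\ge M_{k+1}-O(\xi_k). \tag{16}$$

**Step 3: The initial error.** The set $\mathrm{Top}_0(s)$ contains at least $X_s-1$ bad arms, so $P_1(t)\ge\max_{s\le t}X_s-1$.

For $d>0$, let $\zeta$ be the exit time of $X$ from $[-\sqrt t,d]$. Optional stopping gives $\mathbb EX_\zeta=0$, so the walk exits downwards with probability at most $(d+1)/\sqrt t$. Since $X_\zeta\in[-\sqrt t-1,d+1]$, it also gives

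$$p(1-p)\,\mathbb E\zeta=\mathbb EX_\zeta^2\le(d+1)(\sqrt t+1).$$

By Markov's inequality for $\zeta$, we conclude that $\Pr(\max_{s\le t}X_s\le d)=O((d+1)/\sqrt t)$.

Take $d=3\sqrt t/\omega+1$ and a union bound over the powers of two $t\in[\tau_0/2,n]$. Together with (13), this shows that with probability $1-O(1/\log n)$,

$$P_{k_0}(t)\ge P_1(t)\ge2\sigma_0\sqrt t\qquad\text{for all }t\ge\tau_0. \tag{17}$$

We assume (17) from now on.

**Step 4: Amplification.** Put $z_j(t)=(\tau_j/t)^{1/10}$ and $\varphi_j(t)=\sigma_j\sqrt t\,(1-z_j(t))^+$. We claim that

$$P_{k_j}\ge\varphi_j,\qquad H_j\ge\mu\theta\varphi_j\qquad\text{at all times, for }0\le j\le J. \tag{18}$$

For $j=0$, this follows from (17), since $1-p\ge1/2$ and $\mu\theta\le1$. Assume it for some $j<J$. Write $k=k_j$, drop the index $j$ from $\sigma,\varepsilon,z$, and let $t\ge\tau_j$.

*The left rung turns intruders into missing arms.* Put $g(s)=(1-C\varepsilon-z(s))^+$ for a large constant $C$. This function is nondecreasing and vanishes for $s\le\tau_j$. Whenever $g(v)>0$, equations (10), (14) and (18) give

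$$\mathrm{Top}_k(v)\subseteq S_k\big(-\mu\theta\sigma g(v)/\sqrt v\big).$$

For $s\le v\le t$, we have $g(v)/\sqrt v\ge g(s)/\sqrt t$. So if arm $s$ lies in $G_k$ with offset in $(-\mu\theta\sigma g(s)/\sqrt t,\,0]$, it is missing from rung $k+1$ at time $t$.

By (10), this interval of offsets lies in the range of (2). The sampling event and $\sum_{s\le t}z(s)\le tz(t)/0.9$ therefore yield

$$M_{k+1}(t)\ge\mu\theta\sigma\sqrt t\,\Big(1-O(\varepsilon)-\frac{z(t)}{0.9}\Big). \tag{19}$$

*The right rung turns missing arms into more intruders.* By (8), (13), (18) and (19), at every time $s\ge\tau_j$,

$$pP_{k+1}(s)+(1-p)M_{k+1}(s)\ge\frac\mu2\sigma\sqrt s\,\Big(1-O(\varepsilon)-\frac{z(s)}{0.9}\Big).$$

For a large constant $C'$, put

$$y(s)=\frac{\mu\sigma}{2\sqrt s}\Big(1-C'\varepsilon-\frac{z(s)}{0.9}\Big)^+.$$

If $y(s)>0$, then $s>\tau_j$ and $y(s)=o(p^k)$, and (15) gives $\Delta_{k+1}(s,y(s))\ge0$.

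Suppose arm $s$ lies in $G_{k+1}$ with offset $y_{k+1}$ in $(0,y(s)]$. It is then too far from both ends of $G_{k+1}$ to be missing, by Step 2. So it belongs to $C_{k+1}(s)$, is promoted at time $s$, and becomes an intruder of rung $k+2$. We have

$$\sum_{s\le t}s^{-1/2}\ge2\sqrt t-2,\qquad \sum_{s\le t}s^{-1/2}z(s)\le\frac{\sqrt t\,z(t)}{0.4}.$$

With the sampling event, (10), (16) and (19), these sums give

$$\min\Big\{P_{k+2}(t),\ \frac{M_{k+2}(t)}\theta\Big\}\ge\mu\sigma\sqrt t\,\Big(1-C_2\varepsilon-\frac{z(t)}{0.72}\Big)$$

for a constant $C_2$ that depends only on $\eta$.

Now $z_{j+1}=L^{1/10}z_j$, and $(1-C_2\varepsilon)L^{1/10}\ge1/0.72$ for large $n$ by (9). So the right-hand side is at least $\varphi_{j+1}(t)$ for $t\ge\tau_{j+1}$. At earlier times $\varphi_{j+1}$ vanishes. By (8), this proves (18) for $j+1$.

**Step 5: A sorted release.** Let $k=k_J$ and $\tau=\tau_J$. Up to an endpoint, $V$ is the part of $G_k$ with offsets in $(-w,0]$.

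For $2\tau\le t\le T$, (18) gives

$$H_J(t)\ge\tfrac12(1-2^{-1/10})\sigma_J\sqrt t>\sigma_J\sqrt t/30,$$

while $tw\le\sigma_J\sqrt t/60$. By (10) and (14), no arm of $V$ belongs to $\mathrm{Top}_k(t)$ at these times.

At time $n$, equations (11) and (14) give $\Delta_k(n,-w/2)\ge nw/2-O(A\mu^J\sqrt n)$. This is positive, because the choice of $J$ implies $w\sqrt n\ge A\mu^J\sqrt\omega/120$.

Let $\mathcal A$ be the set of arms of $G_k$ with index in $(2\tau,T]$ and offset in $(-w,-w/2]$. By Step 2, they all belong to $C_k(T)$. By the last two paragraphs, each of them is promoted at some time in $(T,n]$.

Let $r$ be the number of arms of $V$ with index at most $2\tau$. Since $\tau w$ is at least a positive power of $n$, the sampling event gives

$$|\mathcal A|=(\tfrac12+o(1))Tw,\qquad r+1=O(\tau w).$$

Consider the time at which $a\in\mathcal A$ enters rung $k+1$. Let $a'$ be an arm that entered earlier and precedes $a$ in the final ranking. Then $a'\in V$ and $a\prec_k a'$. The arm $a'$ was not promoted during $[2\tau,T]$. It was not promoted after $T$ either, since $a$ would have belonged to the same top set. So its index is at most $2\tau$. Hence $a$ finds at most $r$ better arms when it enters rung $k+1$.

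**Step 6: Reaching the top rung.** Suppose an arm enters rung $i$, with $k<i<K$, and finds at most $r$ better arms there. Unless it is among the first $\eta(r+1)$ arms of that rung, it is promoted at once. It then finds at most $r$ better arms in rung $i+1$, because $C_{i+1}\subseteq C_i$ and the two rankings agree.

So each rung removes at most $\eta(r+1)$ arms of $\mathcal A$ from this chain of immediate promotions. As $K=o(\omega)$ and $T=\omega\tau$,

$$N_K(n)\ge|\mathcal A|-K\eta(r+1)\ge\frac{Tw}3=\frac{\sigma_J\sqrt T}{180}\ge\mu^JL^{J/2}=(L^J)^\alpha\ge\frac{n^\alpha}{\omega^{O(1)}}.$$

Finally, (1) gives $N_{i+1}\le pN_i+W_i$, so $N_K(n)\le\eta+2\max_iW_i(n)$. This proves the bound on mispromotions as well. ∎

### C.4 Proofs of the Corollaries

*Proof of Corollary 6.3.* The lower bound follows from Theorem 6.1 and $B(n)\ge(n/\eta)N_K(n)$. The upper bound follows by summing Theorem 6.2 over the rungs, and using $B(n)\le2n^2$ on the exceptional event.

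For the second statement, let each arm be optimal, with loss $0$ throughout, with probability $1/(n\ln n)$. Otherwise draw it from $Q_n$ and replace each loss $\ell$ by $(1+\ell)/2$. With probability $1-o(1)$, none of the first $n$ arms is optimal. Conditionally on this, Theorem 6.1 applies to ASHA.

Run iSHA until the pool size first exceeds $n\ln^2n$. This costs $O(n\log^3n)$. With probability $1-o(1)$, the last batch contains an optimal arm. Every rung receives at least one new arm in that stage, so by induction on the rung, an optimal arm enters each of them. ∎

*Proof of Corollary 6.4.* Give each arm independent uniform coordinates $x^{(1)},x^{(2)},\dots$, and divide the rungs into consecutive blocks. Block $i$ starts at rung $\kappa_i$ and uses the $\lfloor\log_\eta m_i\rfloor+1$ rankings of $Q_{m_i}$, applied to $x^{(i)}$. Choose $m_i\ge\eta^{i\kappa_i}$ so large that Theorem 6.1 fails with probability at most $2^{-i}$.

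The order in which arms enter rung $\kappa_i$ depends only on the earlier coordinates. So block $i$ is a copy of ASHA on an i.i.d. stream from $Q_{m_i}$. By (1), rung $\kappa_i$ holds exactly $m_i$ arms at some time $n_i$ with

$$m_i\le n_i\le\eta^{\kappa_i}m_i\le m_i^{1+1/i}.$$

By the Borel–Cantelli lemma, almost surely $\max_kW_k(n_i)\ge m_i^\alpha/(\ln m_i)^c=n_i^{\alpha-o(1)}$ for all large $i$. ∎
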